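\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short lists in observable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. In an \emph{observable} graph, the colors seen along a long enough path identify the node where the path ends. On $n$ nodes this takes $(1/2+o(1))n^2$ observations in the worst case. We ask how much of this time an agent saves by settling for a short list of nodes that contains his position. We prove that in the worst case he saves asymptotically nothing, even with only two colors (an edge may carry both). For every $\varepsilon>0$ and all large $n$, there is an observable graph with $n$ nodes and two colors in which $\Omega_\varepsilon(\log n/\log\log n)$ positions can still be possible after $(1/2-\varepsilon)n^2$ observations. Long lists do come sooner. For large $n$, every observable graph leaves $O(\sqrt n)$ possible positions after $0.499\,n^2$ observations, and at most $n^{1-\alpha^2/40}$ after $\alpha n^2$ observations, for each fixed $0<\alpha\le 1/2$. Finally, for infinitely many $n$ and with no limit on the number of colors, $n/14$ positions can remain possible after $\Omega(n\log n)$ observations.

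\section{Introduction}

An agent travels in a directed graph with colored edges. He has a map of the graph, but he sees only the colors of the edges he takes. At any moment, call a node a \emph{candidate} if some path with the colors seen so far ends there. Following Jungers and Blondel \cite{JB}, the graph is \emph{observable} if every long enough sequence of colors leaves at most one candidate. They show that on $n$ nodes two candidates may survive $n(n-1)/2-1$ observations. For many purposes, however, a handful of candidates is almost as good as one, since a handful of places can be searched. How much sooner does the agent obtain a short list?

Two examples suggest an answer. In a directed path with $n$ nodes and one color, each observation removes one candidate, so $r$ candidates survive $n-r$ observations. They can be kept much longer by adding edges. Place $r$ tokens on the first $r$ nodes and slide them to the end of the path. Use a new color to send them back to the beginning, now at spacing two, slide them again, send them back at spacing three, and so on. The resulting graph is observable, and for fixed $r$ the tokens survive about $n^2/(2(r-1))$ observations. It is tempting to believe that a saving of this kind always occurs. Indeed, the time is at most quadratic because two tokens cannot occupy the same pair of nodes twice, and $r$ tokens occupy many pairs at every step.

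In this paper we show that no such saving is guaranteed. Let $T_r(n)$ be the largest number of observations that can leave at least $r$ candidates in an observable graph with $n$ nodes. Our main result (Theorem~\ref{main}) gives
\[
T_r(n)=\Bigl(\frac12+o(1)\Bigr)n^2\qquad\text{whenever } 2\le r=o\Bigl(\frac{\log n}{\log\log n}\Bigr),
\]
and the same holds if only two colors are allowed. As in \cite{JB}, an edge may carry more than one color. So the agent may be unable to narrow his position to a thousand nodes until almost the time at which, in every observable graph of that size, he would know it exactly. Some restriction on $r$ is needed. We prove that the constant drops below $1/2$ once $r$ exceeds a fixed multiple of $\sqrt n$, and that $T_r(n)=o(n^2)$ when $r=n^{1-o(1)}$.

The case $r=2$ has been studied under several names. For sequential machines it is the question of the largest finite memory of a machine with $n$ states. Newborn \cite{Newborn} showed that the bound $n(n-1)/2$ is attained with binary inputs and outputs, which in our terms means at most four colors. In automata theory it is the question of the synchronization delay of a deterministic local automaton. B\'eal and Senellart \cite{BS} proved that this delay can be $\Omega(n^2)$ on a two-letter alphabet. These results and the example in \cite{JB} are the closest to ours. We know of no earlier two-color family that reaches the constant $1/2$, even for $r=2$, and of no earlier study of $T_r(n)$ for $r\ge3$.

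Lists of candidates appear in discrete event systems under the name of $K$-detectability \cite{HS}. The problem there is to decide whether a short list is eventually obtained, whereas we assume that the exact position is eventually obtained and compare the two waiting times. Other work on observable graphs concerns the number of colors needed on lattices \cite{HSY} and the relations between variants of the definition \cite{CCDKR}.

Our constructions borrow three standard tools: almost invariant measures on an abelian group, which come from the theory of amenability, random partitions by exponential clocks \cite{BNS}, and sparse patterns with small overlaps, as in optical orthogonal codes \cite{CSW}.

The plan is as follows. Section~\ref{sec-char} turns the problem into one about ordering the pairs of a finite set. Section~\ref{sec-many} solves that problem asymptotically for small $r$, and Section~\ref{sec-two} reduces the number of colors to two. Long lists are treated in Section~\ref{sec-long}, and Section~\ref{sec-conc} lists some open questions.

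\section{Characterizing the waiting time}\label{sec-char}

We use the notation of \cite{JB}. Every edge of a directed graph $G=(V,E)$ has one or more colors. A word $w$ \emph{allows} a path of length $|w|$ if the $i$th edge of the path has the color $w_i$ for all $i$. The set of end nodes of the paths allowed by $w$ is $\delta_w(V)$. The graph is \emph{observable} if $|\delta_w(V)|\le1$ for all sufficiently long $w$. For $2\le r\le n$, the number $T_r(n)$ is the largest length of a word with $|\delta_w(V)|\ge r$ in an observable graph with $n$ nodes. Logarithms are natural.

A \emph{configuration} of $r$ tokens on a set $V$ is an injective map $x$ from the set of tokens to $V$. A \emph{pair} is a two-element subset of $V$. A sequence of configurations $x_0,\dots,x_{N-1}$ is \emph{expanding} if there is a total order $\prec$ on the pairs such that
\[
\{x_{t-1}(i),x_{t-1}(j)\}\prec\{x_t(i),x_t(j)\}\qquad(i\ne j,\ 1\le t<N).
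\]
If $\prec$ is read as a comparison of distances, every step moves every two tokens further apart. Let $M_r(n)$ be the largest number $N$ of terms in such a sequence when $|V|=n$.

\begin{theo}\label{char}
For $2\le r\le n$ we have $M_r(n)-1\le T_r(n)\le M_r(n)+n-1$.
\end{theo}

\begin{proof}
Given an expanding sequence, define its \emph{graph} by drawing an edge of color $t$ from $x_{t-1}(i)$ to $x_t(i)$ for every token $i$ and every $1\le t<N$. Each color is a partial injection of $V$. Hence two different paths allowed by the same word never meet, and the pair that they occupy increases at every step. It follows that
\begin{equation}\label{onepath}
\text{a word of length at least $\textstyle\binom n2$ allows at most one path.}
\end{equation}
The graph is thus observable, and the word $1,2,\dots,N-1$ leaves $r$ candidates.

Conversely, take $r$ paths with distinct end nodes, allowed by one word of length $T$ in an observable graph. We may assume $T\ge n$. Let $x_t(i)$ be the node of path $i$ at time $t$. Suppose that two of the paths meet at a time $t\ge n$. Their first $t$ edges contain a cycle, so the meeting node can be reached by arbitrarily long paths. Continuing these along the two given paths produces arbitrarily long words with two candidates, which is impossible. So $x_n,\dots,x_T$ are configurations.

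Draw an arc from $\{x_{t-1}(i),x_{t-1}(j)\}$ to $\{x_t(i),x_t(j)\}$ for all $i\neq j$ and $n<t\le T$. A directed cycle of arcs would give a nonempty word all of whose powers leave two candidates. There is therefore no such cycle, and a topological order of the pairs shows that $x_n,\dots,x_T$ is expanding.
\end{proof}

\begin{corr}\label{easy}
For $2\le r\le n$,
\[
\frac{(n-r+1)^2}{2(r-1)}-1\le T_r(n)\le\binom n2+n-1 .
\]
\end{corr}

\begin{proof}
Following two tokens gives $M_r(n)\le\binom n2$. For the lower bound, order the pairs $\{y<z\}$ of $\{0,\dots,n-1\}$ lexicographically by $(z-y,y)$. Take the progressions $x_{a,b}(i)=b+ai$, $0\le i<r$, with $a\ge1$, that fit in this set. Listed in the lexicographic order of $(a,b)$, they form an expanding sequence. Their number is $\sum_{a\ge1}\max(n-(r-1)a,0)$, which is at least the corresponding integral over $[1,\infty)$.
\end{proof}

\section{Keeping many candidates alive}\label{sec-many}

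The progressions above lose a factor $r-1$ because a progression with a large spacing does not fit on the line. Modulo a prime $p$ every spacing fits, but the pairs no longer have a natural order. We will order them by giving each difference $d$ a \emph{unit} $u$, and measuring the pairs with that difference along the line $0,u,2u,\dots,(p-1)u$. Two things are needed for most $d$. It should be a small multiple of its unit, so that a progression with spacing $d$ can slide along almost the whole line. And $d,2d,\dots,(r-1)d$ should share their unit, so that all pairs of tokens are measured along the same line.

\begin{theo}\label{many}
For every $0<\varepsilon<1/5$ there is $c>0$ such that, for every sufficiently large prime $p$ and every $2\le r\le c\log p/\log\log p$,
\[
M_r(p)\ge(1-5\varepsilon)\binom p2 .
\]
\end{theo}

\begin{proof}
\emph{An almost invariant measure.} Put $s=\varepsilon/\log r$. Let $\gamma=\prod_q q^{v_q}$ be a random rational number, where $q$ ranges over the primes below $r$, the exponents $v_q\in\mathbb Z$ are independent, and $\Pr(v_q=j)$ is proportional to $q^{-s|j|}$. For an integer $1\le k<r$ and a possible value $\gamma_0$, the ratio $\Pr(\gamma=k\gamma_0)/\Pr(\gamma=\gamma_0)$ lies between $k^{-s}$ and $k^s$, hence between $e^{-\varepsilon}$ and $e^{\varepsilon}$.

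Put $B=(r/\varepsilon)^{1/s}$, let $e_q$ be the largest integer with $q^{e_q}\le B$, and let $D=\prod_q q^{e_q}$. We have
\[
\Pr(|v_q|>e_q)\le 2q^{-s(e_q+1)}\le 2B^{-s}=2\varepsilon/r .
\]
So with probability at least $1-2\varepsilon$, the number $D\gamma$ is an integer in $[1,D^2]$. There are $O(r/\log r)$ primes below $r$, and $\log B=O_\varepsilon(\log^2r)$. Hence $\log(rD^2)=O_\varepsilon(r\log r)$. If $c$ is small and $p$ is large, this gives
\begin{equation}\label{small}
rD^2\le\sqrt p\le\varepsilon p .
\end{equation}

Let $Q$ be the group $\F_p^*/\{\pm1\}$, and let $\nu$ be the distribution of the class of $D\gamma$ in $Q$. Summing over the values of $\gamma$ that give a class $d$, we obtain
\begin{equation}\label{inv}
e^{-\varepsilon}\nu(d)\le\nu(kd)\le e^{\varepsilon}\nu(d)\qquad(d\in Q,\ 1\le k<r).
\end{equation}

\emph{Choosing the units.} Let $E_u$, $u\in Q$, be independent exponential variables of rate one. The \emph{unit} of $d\in Q$ is the almost surely unique $u$ that minimizes $E_u/\nu(d/u)$, where division by zero gives $+\infty$. Call $d$ \emph{good} if $d,2d,\dots,(r-1)d$ have the same unit $u$, and $d/u$ is the class of an integer in $[1,D^2]$.

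Fix $d$ and $u$ with $\theta=\nu(d/u)>0$, and consider the event
\[
\frac{E_u}{e^{-\varepsilon}\theta}<\frac{E_{u'}}{e^{\varepsilon}\nu(d/u')}\qquad\text{for all }u'\ne u .
\]
By \eqref{inv}, on this event all of $d,2d,\dots,(r-1)d$ have the unit $u$. Among independent exponential variables, each is the smallest with probability proportional to its rate. The event therefore has probability
\[
\frac{e^{-\varepsilon}\theta}{e^{-\varepsilon}\theta+e^{\varepsilon}(1-\theta)}\ge e^{-2\varepsilon}\theta .
\]
For different $u$ these events are disjoint. Summing over the $u$ for which $d/u$ is the class of an integer in $[1,D^2]$, we find that $d$ is good with probability at least $e^{-2\varepsilon}(1-2\varepsilon)\ge1-4\varepsilon$. Fix an outcome with at least $(1-4\varepsilon)(p-1)/2$ good classes.

\emph{The sequence.} Order $Q$ arbitrarily, and choose a representative $\bar u\in\F_p^*$ of each $u\in Q$. The difference of a pair of $\F_p$ is an element of $Q$. If its unit is $u$, write the pair as $\{\bar uy,\bar uz\}$ with integers $0\le y<z<p$, and give it the key $(u,z-y,y)$. Different pairs have different keys. We order the pairs lexicographically by key.

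For each good $d$, with unit $u$, choose an integer $a\in[1,D^2]$ in the class $d/u$. For each integer $0\le b\le(1-\varepsilon)p$ define
\[
x_{u,a,b}(i)=\bar u\,(b+ai)\qquad(0\le i<r).
\]
By \eqref{small} the integers $b+ai$ lie in $[0,p)$, so this is a configuration. Two tokens $i<j$ occupy a pair with difference $(j-i)d$, whose unit is $u$ because $d$ is good. The key of that pair is
\[
\bigl(u,\ a(j-i),\ b+ai\bigr).
\]
For fixed $i<j$, this key increases strictly with $(u,a,b)$ in lexicographic order. Listed in that order, the configurations form an expanding sequence. Since $(u,a)$ determines $d$, there are at least $(1-4\varepsilon)\frac{p-1}2(1-\varepsilon)p$ of them.
\end{proof}

\section{Two colors suffice}\label{sec-two}

The graph of an expanding sequence has many colors. Spelling each color as a binary word along new edges would multiply the number of nodes and destroy the constant $1/2$. Instead, we replace each of the $m$ points by a ring of about $n/m$ nodes, and we make each configuration last about $(n/m)^2$ steps.

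\begin{theo}\label{two}
Let $0<\varepsilon<1/5$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $2\le r\le m$ and $n\ge m^{20}$. There is an observable graph with $n$ nodes and two colors in which some word of length at least $(1-5\varepsilon)M_r(m)\,n^2/m^2$ leaves at least $r$ candidates.
\end{theo}

\begin{proof}
Let $x_0,\dots,x_{N-1}$ be an expanding sequence on a set $A$ of $m$ points, with $N=M_r(m)$. The colors will be $0$ and $1$.

The difficulty is to prevent two paths from circling forever, while letting $r$ paths on different rings circle for a long time. For this the rings carry \emph{signals}, which force the color $1$ on a sparse pattern of positions, and \emph{tests}, which require at least one $0$ on such a pattern. A signal will defeat a test only when they have the same pattern and are exactly aligned.

\emph{Patterns.} A set of integers is a Sidon set if every nonzero difference occurs at most once in it. For a prime $q$, the numbers $2qi+(i^2\bmod q)$, $0\le i<q$, form a Sidon set in $[0,2q^2)$ \cite{ET}. Put $\sigma=m^7$. Taking $4m^3\le q\le8m^3$, we get a Sidon set in $[0,\sigma)$ with at least $m^2(3r+1)$ elements. Choose disjoint subsets $P_{ab}$ of it, one for each $(a,b)\in A^2$, each of size $3r+1$. These are the \emph{patterns}. For patterns $P,P'$ and integers $y,y'$,
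\begin{equation}\label{overlap}
|(y+P)\cap(y'+P')|\le1\quad\text{unless $P=P'$ and $y=y'$.}
\end{equation}
We say that the translate $y+P$ has \emph{origin} $y$ and \emph{block} $[y,y+\sigma)$.

\emph{Rings.} By the prime number theorem we can choose distinct primes $L_a$, $a\in A$, between $(1-2\varepsilon)n/m$ and $(1-\varepsilon)n/m$. They all exceed $m^{19}/2$. Put
\[
K=m^8+1,\qquad \tau_0=\lceil n/m\rceil,\qquad \tau_1=\min_a L_a^2 .
\]
Note that $K$ is coprime to $\sigma$. For the ordered couples $a\ne b$ choose distinct numbers $z_{ab}$ of the form $jK+\sigma$ with $\sigma\le j<\sigma+m^2$. They are smaller than $m^{16}$.

Ring $a$ has the positions $0,\dots,L_a-1$, taken modulo $L_a$. It carries
\begin{itemize}
\item the signals $y+P_{aa}$, for $y\in\{0,\sigma,2\sigma,\dots,(K-1)\sigma\}$;
\item the tests $z+P_{aa}$, for the multiples $z$ of $K$ with $K\le z\le L_a-K$;
\item for each $b\ne a$, the test $z_{ab}+P_{ab}$ and the signal $z_{ba}+P_{ba}$.
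\end{itemize}
On each ring the blocks of the signals are pairwise disjoint, and so are the blocks of the tests. No test has the same origin as a signal of its own ring with the same pattern, because $0$ is the only multiple of $K$ among the above values of $y$. The \emph{entry position} of ring $a$ is $\tau_0\bmod L_a$, and its \emph{exit position} is $\tau_1\bmod L_a$. A position is \emph{loud} if it belongs to a signal or is the exit position.

\emph{Nodes and edges.} Each position has an unflagged node. If a test has first element $f$ and last element $l$, each position in $(f,l]$ also has a flagged node. Both colors advance the position by one. The flag is raised when $1$ is read at the first element of a test, is lowered when $0$ is read at an element of a test, and is otherwise unchanged. There are two exceptions:
\begin{itemize}
\item[(E1)] no ring edge of color $0$ leaves a loud position;
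\item[(E2)] no edge of color $1$ leaves the flagged node at the last element of a test.
\end{itemize}
Thus a path that stays in a ring reads $1$ at every loud position, and it reads at least one $0$ at the elements of every test that it traverses completely.

Each ring also has a \emph{tail}, which is a path of color $1$ through new nodes numbered $0,\dots,4K+N-1$. Every node at the exit position has an edge of color $0$ to node $0$ of the tail. Finally, for each token $i$ and each $1\le t<N$, an edge of color $0$ goes from node $4K+t$ of the tail of ring $x_{t-1}(i)$ to the unflagged node at the entry position of ring $x_t(i)$.

No node has two outgoing edges of the same color. Ring $a$ has at most $(L_a/K+m)\sigma\le L_a/m+m^8$ flagged nodes, and its tail has at most $5m^8$ nodes. The total number of nodes is at most $(1-\varepsilon)n+n/m+6m^9\le n$. We add isolated nodes to reach exactly $n$.

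\emph{The graph is observable.} Two paths with the same colors and different end nodes never meet. If they are long enough, the ordered couple of nodes that they occupy repeats. So if the graph is not observable, there are two periodic bi-infinite paths $\pi,\pi'$ that read the same colors and never meet.

Suppose first that neither path visits a tail. It can then never happen that one path is at the origin of a test while the other is at the origin of a signal with the same pattern. If $\pi$ is on ring $a$ and $\pi'$ is on ring $b\ne a$, this does happen: by the Chinese remainder theorem both are at position $z_{ab}$ at some time. So they are on the same ring $a$, and we may assume that $\pi$ is ahead of $\pi'$ by $\Delta$ positions, with $0\le\Delta\le L_a/2$. If $\Delta=0$, they meet at position $0$, which has only one node. If $\Delta>0$, choose $y\in\{0,\sigma,\dots,(K-1)\sigma\}$ such that $K$ divides $y+\Delta$. Then
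\[
K\le y+\Delta\le K\sigma+L_a/2\le L_a-K .
\]
When $\pi'$ is at the origin of the signal $y+P_{aa}$, the path $\pi$ is at the origin of the test $y+\Delta+P_{aa}$. This is again a contradiction.

Suppose now that one of the paths, say $\pi$, enters a tail. From entering it to leaving it, $\pi$ reads
\[
c_t=0\,1^{4K+t}\,0
\]
for some $1\le t<N$. After the first $0$, the path $\pi'$ is in a ring or at node $0$ of a tail, since no other node has an incoming edge of color $0$. Consecutive test origins around a ring are less than $3K$ apart. So if $\pi'$ were in a ring, it would traverse a complete test while reading $1^{4K}$, which is impossible. Hence $\pi'$ enters a tail at the same time as $\pi$, and it is a different tail. Both paths then leave by edges with the same index $t$. The pair of rings that they occupy changes from $\{x_{t-1}(i),x_{t-1}(j)\}$ to the larger pair $\{x_t(i),x_t(j)\}$, for some $i\ne j$. This is the only way in which the paths can change rings, so they cannot be periodic. The graph is therefore observable.

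\emph{Many paths survive.} We claim that for any set $S$ of $r$ rings there is a word $w_S$ of length $\tau_1-\tau_0$ that leads, in every ring of $S$, from the unflagged entry node to a node at the exit position.

Index the letters of $w_S$ by the integers $\tau\in[\tau_0,\tau_1)$. Let letter $\tau$ be $1$ if $\tau\bmod L_b$ is loud on ring $b$ for some $b\in S$, and $0$ otherwise. The path on a ring $a\in S$ reads letter $\tau$ at position $\tau\bmod L_a$. It reads $1$ at all loud positions, so it does not enter the tail and is not stopped by (E1). Suppose that it is stopped by (E2). Then ring $a$ has a test $z+P$, and there is an integer $\tau\equiv z\pmod{L_a}$, such that $\tau+P\subseteq[\tau_0,\tau_1)$ and all letters indexed by $\tau+P$ are $1$.

Extend the signals and the exit position of each ring of $S$ periodically to $\mathbb Z$. None of these signals has pattern $P$ and origin $\tau$. Indeed, if $P=P_{aa}$, such a signal would lie on ring $a$, and we excluded this above. If $P=P_{ab}$ with $b\ne a$, it would lie on ring $b$ and give $\tau\equiv z_{ab}\pmod{L_aL_b}$, whereas
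\[
0<z_{ab}<\tau_0-\sigma<\tau<\tau_1\le L_aL_b .
\]
For each ring of $S$, the interval $[\tau,\tau+\sigma)$ meets at most two signal blocks and contains at most one exit position. By \eqref{overlap}, each ring accounts for at most three $1$'s among the letters indexed by $\tau+P$. This gives at most $3r<|P|$ in all, a contradiction. The claim follows.

Let $S_t$ be the image of $x_t$. The word $w_{S_0}c_1w_{S_1}\cdots c_{N-1}w_{S_{N-1}}$ allows $r$ paths that end in different rings. Its length is at least $N(\tau_1-\tau_0)$, and
\[
\tau_1-\tau_0\ge(1-2\varepsilon)^2n^2/m^2-n/m-1\ge(1-5\varepsilon)n^2/m^2 .\qedhere
\]
\end{proof}

We can now answer the question of the introduction.

\begin{theo}\label{main}
For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, some observable graph with $n$ nodes and two colors has a word $w$ with
\[
|w|\ge\Bigl(\frac12-\varepsilon\Bigr)n^2\qquad\text{and}\qquad|\delta_w(V)|\ge\frac{c\log n}{\log\log n}.
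\]
Consequently $T_r(n)=(1/2+o(1))n^2$ whenever $2\le r=o(\log n/\log\log n)$, and the same holds for the maximum over graphs with two colors.
\end{theo}

\begin{proof}
We may assume $\varepsilon<1/2$. Put $\eta=\varepsilon/6$, and choose a prime $m$ between $n^{1/20}/2$ and $n^{1/20}$. Theorem~\ref{many} gives $M_r(m)\ge(1-5\eta)\binom m2$ for some $r=\Omega_\varepsilon(\log n/\log\log n)$. Theorem~\ref{two} then gives a two-color graph and a word that leaves $r$ candidates and has length at least $(1-5\eta)^2(1-1/m)n^2/2$. For large $n$ this exceeds $(1/2-\varepsilon)n^2$. The matching upper bound is in Corollary~\ref{easy}.
\end{proof}

\section{Long lists come sooner}\label{sec-long}

In this section the number of colors is unrestricted. When there are many tokens, a late configuration should share some points with an early one. The tokens on these points can then run through part of the sequence a second time. Since no two paths survive $\binom n2$ steps, this limits the length of the sequence. Some care is needed, because the tokens may use different points at different periods.

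\begin{theo}\label{upper}
Fix $0<\alpha\le1/2$ and let $n$ be sufficiently large. In every observable graph with $n$ nodes, a word of length at least $\alpha n^2$ leaves at most $n^{1-\alpha^2/40}$ candidates. A word of length at least $0.499\,n^2$ leaves at most $2400\sqrt n$ candidates.
\end{theo}

\begin{proof}
Suppose that a word of length at least $\alpha n^2$ leaves $r\ge4$ candidates. By Theorem~\ref{char} there is an expanding sequence $x_0,\dots,x_{N-1}$ with $r$ tokens on $n$ points and $N>\alpha n^2-n$. Put $m=\lceil74/\alpha\rceil$ and $\lambda=\lfloor N/m\rfloor$. Since $74/\alpha\le m\le74.5/\alpha$, for large $n$ we have
\begin{equation}\label{lam}
\lambda\ge72n^2/m^2\qquad\text{and}\qquad\lambda\ge\alpha^2n^2/75 .
\end{equation}
Cut the first $m\lambda$ times into consecutive windows $W_1,\dots,W_m$ of length $\lambda$. Let $\beta_j(i,v)$ be the fraction of the times in $W_j$ at which token $i$ is at the point $v$.

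We first find two nonadjacent windows in which the tokens often use the same points. For each $(i,v)$, choose an index $h(i,v)$ that maximizes $\beta_j(i,v)$ over $j$. Put $U_j(i)=\{v:|h(i,v)-j|\le1\}$. Then $\sum_j|U_j(i)|\le3n$ for every token, so we can fix $j$ with $\sum_i|U_j(i)|\le3nr/m$. At least $r/2$ tokens satisfy $|U_j(i)|\le6n/m$.

Let $i,i'$ be two of these tokens. They never occupy the same pair twice. So the number of times at which $i$ is in $U_j(i)$ and $i'$ is in $U_j(i')$ is at most $36n^2/m^2\le\lambda/2$. One of the two is therefore outside its set during at least a quarter of $W_j$. This holds for any two of these tokens, so at least $r/2-1\ge r/4$ tokens have that property. Hence
\[
\sum_i\sum_{v\notin U_j(i)}\beta_j(i,v)\ge r/16 .
\]
Group the terms according to $h(i,v)$. We obtain an index $j'$ with $|j'-j|\ge2$ such that the entries of the $r\times n$ matrix
\[
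\Pi(i,v)=\min\bigl(\beta_j(i,v),\beta_{j'}(i,v)\bigr)
\]
sum to at least $r/(16m)$. Let $W$ be the earlier of the windows $W_j,W_{j'}$, and $W'$ the later.

We now splice the sequence. Let $k\ge1$, and choose $s_1,\dots,s_k\in W'$ and $t_1,\dots,t_k\in W$ independently and uniformly. In the graph of the sequence, consider the word
\[
(1,\dots,s_1)\,(t_1+1,\dots,s_2)\cdots(t_{k-1}+1,\dots,s_k)\,(t_k+1,\dots,N-1).
\]
Its length is $N-1+\sum_l(s_l-t_l)\ge N-1+k\lambda$. Every sequence of tokens $i_0,\dots,i_k$ with $x_{s_l}(i_{l-1})=x_{t_l}(i_l)$ for all $l$ gives a path allowed by this word, and different sequences give different paths. For fixed tokens these $k$ equalities are independent, and the $l$th has probability at least $(\Pi\Pi^{T})(i_{l-1},i_l)$. Writing $\one$ for the all-ones vector, the expected number of paths is thus at least
\[
\one^T(\Pi\Pi^T)^k\one\ \ge\ r\Bigl(\frac{\|\Pi^T\one\|^2}{r}\Bigr)^k\ \ge\ r\Bigl(\frac{r}{256m^2n}\Bigr)^k .
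\]
The first inequality is Jensen's inequality in an eigenbasis of the positive semidefinite matrix $\Pi\Pi^T$, and the second is the Cauchy--Schwarz inequality. By \eqref{onepath},
\[
N-1+k\lambda\ge\binom n2\quad\text{implies}\quad r\le(256m^2n)^{k/(k+1)} .
\]

By \eqref{lam} the hypothesis holds for $k=\lceil37.5/\alpha^2\rceil$. Then $k+1\le38/\alpha^2$, and $r\le256m^2n^{1-\alpha^2/38}\le n^{1-\alpha^2/40}$ for large $n$. For $\alpha=0.499$ we have $\alpha+\alpha^2/75>1/2$, so $k=1$ suffices. In that case $m=149$ and $r\le16m\sqrt n<2400\sqrt n$.
\end{proof}

In particular $T_r(n)=o(n^2)$ when $r=n^{1-o(1)}$. One might hope that the order $n^2/r$ of Corollary~\ref{easy} is at least correct when $r$ is proportional to $n$. The next construction shows that it is not.

\begin{theo}\label{powers}
Let $g$ be a primitive root modulo an odd prime $p$, and let $\xi\in\F_p^*$. Let $I\subseteq\F_p$ have $r\ge2$ elements, no two of which differ by $\xi g^j$ with $0\le j<J$. Then $T_r(2p)\ge Jp$.
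\end{theo}

\begin{proof}
Every $d\in\F_p^*$ equals $\pm\xi g^{J+e(d)}$ for a unique integer $0\le e(d)<(p-1)/2$. The differences of distinct elements of $I$ avoid the $J$ largest values of $e$. For such a difference we therefore have $e(g^td)=e(d)+t$ for $0\le t\le J$.

Order the pairs $\{y<z\}$ of $\{0,\dots,2p-1\}$ lexicographically by $(e(z-y),y,z)$, and put those with $z-y=p$ last. Take $I$ as the set of tokens, and let
\[
x_{t,b}(i)=b+(g^ti\bmod p)\qquad(0\le t\le J,\ 0\le b<p).
\]
For the pair occupied by two tokens, increasing $t$ increases $e$, while increasing $b$ alone preserves $e$ and increases $y$. In the lexicographic order of $(t,b)$, these $(J+1)p$ configurations form an expanding sequence, and Theorem~\ref{char} applies.
\end{proof}

\begin{corr}
There is $c>0$ such that $T_{\lceil n/14\rceil}(n)\ge cn\log n$ for infinitely many $n$.
\end{corr}

\begin{proof}
Heath-Brown \cite{HB} proved that some $g\in\{2,3,5\}$ is a primitive root modulo infinitely many primes. Take a large such prime $p$, put $n=2p$, and let $\xi$ be an integer nearest to $p/(g+1)$. Since $g^j\equiv\pm1\pmod{g+1}$, the number $g^jp/(g+1)$ is at distance $p/(g+1)\ge p/6$ from $p\mathbb Z$. It differs from $\xi g^j$ by at most $g^j/2$. So $\xi g^j$ is at distance at least $p/7$ from $p\mathbb Z$ whenever $g^j\le p/21$. Apply Theorem~\ref{powers} to the set $I$ of integers in $[0,p/7)$, with $J=\lfloor\log_5(p/21)\rfloor$.
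\end{proof}

\section{Conclusion and future work}\label{sec-conc}

In the worst case, a list of any fixed size takes asymptotically as long to obtain as the exact position, and two colors are enough for this to happen. For growing lists our bounds leave a gap. For small fixed $\varepsilon>0$, the largest number of candidates after $(1/2-\varepsilon)n^2$ observations has order between $\log n/\log\log n$ and $\sqrt n$. Is it polylogarithmic?

Strong upper bounds would have arithmetic consequences. Suppose that for some $\gamma<1/2$ and every $\alpha>0$, at most $n^\gamma$ candidates survive $\alpha n^2$ observations when $n$ is large. By Theorem~\ref{powers}, for large $p$ the differences of any set of more than $(2p)^\gamma$ residues would then meet every run of $\lceil4\alpha p\rceil$ consecutive powers of a primitive root. This is a statement of the same type as the Paley graph conjecture, for sets too small for the classical character sum bound.

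Two other questions remain open. Do $O(n\log n)$ observations always eliminate half of the nodes? And how large is $\binom n2-M_3(n)$, which Theorem~\ref{many} shows to be $o(n^2)$?

\end{document}
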